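# On the minimal number of extreme points of belief functions and p-boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montes and Destercke showed that adding a focal set to a belief function on a finite space never decreases the number of extreme points of its credal set. We determine how many extreme points the focal sets force. For every feasible pair $(n,k)$, we give the exact minimal number of extreme points of a belief function that has $k$ non-singleton focal sets and a credal set of dimension $n-1$, together with a family attaining it. Equivalently, we find the minimal number of acyclic orientations of a connected hypergraph with $n$ vertices and $k$ distinct hyperedges of size at least two. When the dimension is unrestricted, the minimum is $k\exp\big((\sqrt2+o(1))\sqrt{\ln k\,\ln\ln k}\big)$. For p-boxes with $k$ non-singleton focal sets, it has order $2^{k/2}\log k$.

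## 1. Introduction

A belief function on a finite space can be described by its focal sets and their masses, or by the extreme points of its credal set. Combination rules use the first description, while many inference methods need the second. It is therefore useful to know how their sizes compare.

Upper bounds have received most of the attention. On an $n$-element space, the maximal number of extreme points is $n!$ for belief functions [7] and for coherent lower probabilities [18], and $2^{n-1}$ for possibility measures [11]; see [13, 15] for exact counts in the latter case. Montes and Destercke [12] proved that the maximum for p-boxes is the $n$th Pell number, and Škulj [16] described the corresponding normal cones.

In the other direction, [12] contains three qualitative facts. A new focal set never decreases the number of extreme points (Proposition 5), it may leave that number unchanged (Remark 7), and a non-singleton one inserted between two focal sets of a p-box increases it (Proposition 15). This raises the question of how many extreme points $k$ non-singleton focal sets must produce.

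Partial answers follow from polytope theory. The credal set of a belief function is a Minkowski sum of simplices, or *hypergraphic polytope*, and its vertices correspond to the acyclic orientations of the hypergraph of focal sets [2, 4, 14]. When all focal sets are pairs, the minimum was found by Linial [10]. When the polytope is a nestohedron of dimension $n-1$, it is simple and has $n+k-1$ facets in the connected case, so Barnette's theorem [3] gives at least $(n-2)k+2$ vertices. Buchstaber and Volodin [5] give sharp bounds in terms of the dimension for flag nestohedra and graph associahedra. We know of no earlier solution for arbitrary focal sets.

We show that, with $k$ non-singleton focal sets and a credal set of dimension $n-1$, the minimum is exactly

$$
L(n,k)=\frac{n!}{(n-j)!}+\Big(k-\binom{n}{\le j-1}\Big)\,j!\,(n-j-1),
\qquad\text{where }\binom{n}{\le j-1}<k\le\binom{n}{\le j}. \tag{1}
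$$

Here $\binom n{\le j}=\sum_{0\le i\le j}\binom ni$. No simplicity assumption is needed. The value (1) equals Barnette's bound for $k\le n+1$, and is strictly larger when $k>n+1$ and $n\ge5$.

Section 2 develops the counting tools. Section 3 proves (1) and derives the minimum over all dimensions, which is $k^{1+o(1)}$. Section 4 shows that for p-boxes the minimum is exponential in $k$, and determines it up to a factor $2+o(1)$.

## 2. Extreme points of belief functions

We first reduce the problem to one about families of sets, and then give several ways of bounding the number of extreme points from below.

### 2.1. Basic definitions

Let $\mathcal X$ be a finite set, and let $m$ be a non-negative function on its non-empty subsets with total mass one. The sets of positive mass are the *focal sets*. The belief function and its credal set are

$$
\mathrm{Bel}(A)=\sum_{F\subseteq A}m(F),\qquad
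\mathcal M(\mathrm{Bel})=\{P\text{ probability}: P(A)\ge \mathrm{Bel}(A)\ \ \forall A\subseteq\mathcal X\}.
$$

By the extreme points of Bel we mean those of $\mathcal M(\mathrm{Bel})$.

Let $\mathcal F$ be a family of non-empty subsets of $\mathcal X$. Given an ordering $\sigma$ of $\mathcal X$, let $h_\sigma(F)$ be the first element of $F$. We call the map $h_\sigma:\mathcal F\to\mathcal X$ an *allocation*, and write $N(\mathcal F)$ for the number of distinct allocations, with $N(\emptyset)=1$. Allocations are the acyclic orientations of the hypergraph $\mathcal F$.

If $\mathcal F$ is the family of focal sets, the extreme points are the probabilities $P_\sigma$ obtained by moving each mass $m(F)$ to $h_\sigma(F)$ [6, 7]. Their number is $N(\mathcal F)$, as in [12, Proposition 2]. Indeed, suppose that $P_\sigma=P_\tau$, and let $f:\mathcal X\to\mathbb R$ increase strictly along $\sigma$. Then $\sum_F m(F)\,[f(h_\tau(F))-f(h_\sigma(F))]=0$ with all terms non-negative, so $h_\sigma=h_\tau$. Singleton members have no effect on $N$.

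The *components* of $\mathcal F$ are those of the graph on its ground set that joins two elements when some member contains both. Isolated elements count as components, and $\mathcal F$ is *connected* if there is only one. The credal set is $\sum_F m(F)\Delta_F$, where $\Delta_F$ is the simplex of probabilities on $F$. Its dimension, denoted $\dim\mathcal F$, is therefore $|\mathcal X|$ minus the number of components [2].

For $A\subseteq\mathcal X$ we use two families with ground set $A$:

$$
\mathcal F[A]=\{F\in\mathcal F:F\subseteq A\},\qquad
\mathcal F|_A=\{F\cap A:F\in\mathcal F\}\setminus\{\emptyset\}.
$$

The second is the *trace* on $A$. We write $\mathcal F-E$ for $\mathcal F\setminus\{E\}$, and $A^c$ for $\mathcal X\setminus A$.

Finally, let $\mathcal A$ be a partition of $\mathcal X$. Each member of $\mathcal F$ that is not contained in a block determines the collection of blocks that it meets. These collections form a family $\mathcal F/\mathcal A$ on the ground set $\mathcal A$.

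### 2.2. Some properties of the number of extreme points

**Proposition 1.** *Let $\mathcal F$ be a family on $\mathcal X$.*

1. *If $\mathcal F$ is connected, then $N(\mathcal F)\ge|\mathcal X|$.*
2. *For every partition $\mathcal A$ of $\mathcal X$, $\ N(\mathcal F)\ge N(\mathcal F/\mathcal A)\prod_{A\in\mathcal A}N(\mathcal F[A])$.*
3. *If $E\in\mathcal F[A]$, then*
$$N(\mathcal F)-N(\mathcal F-E)\ge\big(N(\mathcal F[A])-N(\mathcal F[A]-E)\big)\,N(\mathcal F|_{A^c}).$$

*In particular, if $E$ is an inclusion-minimal member of $\mathcal F$, then*

$$
N(\mathcal F)-N(\mathcal F-E)\ge(|E|-1)\,N(\mathcal F|_{E^c}). \tag{2}
$$

*Proof.* (1) A polytope of dimension $|\mathcal X|-1$ has at least $|\mathcal X|$ vertices.

(2) Consider the orderings in which each block is consecutive. The order of the blocks and the orders inside them can be chosen independently. The resulting allocation of $\mathcal F$ determines those of $\mathcal F/\mathcal A$ and of every $\mathcal F[A]$.

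(3) Restriction maps the allocations of $\mathcal F$ onto those of $\mathcal F-E$. Hence, for any set $Z$ of allocations with image $Z'$, we have $N(\mathcal F)-N(\mathcal F-E)\ge|Z|-|Z'|$. Let $Z$ come from the orderings in which $A^c$ precedes $A$. Then $|Z|=N(\mathcal F|_{A^c})N(\mathcal F[A])$ and $|Z'|=N(\mathcal F|_{A^c})N(\mathcal F[A]-E)$. Taking $A=E$ gives Equation (2). $\square$

### 2.3. Free sets

To apply Equation (2), we need traces with many allocations. We obtain them from the linear-algebra proof of the Sauer–Shelah lemma, which goes back to Frankl and Pach [9].

For $S\subseteq\mathcal X$, define $z_S:\mathcal F\to\mathbb R$ by $z_S(F)=1$ if $S\subseteq F$ and $z_S(F)=0$ otherwise. Write $z_v=z_{\{v\}}$, so that $z_S=\prod_{v\in S}z_v$. Let $D_j$ be the span of the functions $z_S$ with $|S|<j$. We call a set $J$ *free* if $z_J\notin D_{|J|}$.

**Proposition 2.** *If $|\mathcal X|=n$, $j\ge1$ and $|\mathcal F|>\binom n{\le j-1}$, then there is a free set of size $j$. Moreover, every free set $J$ is shattered: each subset of $J$ equals $F\cap J$ for some $F\in\mathcal F$.*

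*Proof.* If no $j$-set is free, then $D_j$ contains the constants and is closed under multiplication by each $z_v$. It then contains all functions on $\mathcal F$, contradicting $\dim D_j<|\mathcal F|$.

Let $J$ be free and $T\subseteq J$. The function $z_T\prod_{v\in J\setminus T}(1-z_v)$ equals $\pm z_J$ modulo $D_{|J|}$, so it is non-zero. It is the indicator of the condition $F\cap J=T$. $\square$

The next result is the main tool of the paper. Its third step needs freeness, and not only shattering.

**Proposition 3.** *Let $J$ be a free set of size $j\ge3$, and let $J\subseteq C\subseteq\mathcal X$. If $\mathcal G=\mathcal F|_C$ is connected, then*
$$N(\mathcal G)\ge j!\,(|C|-j+1).$$

*Proof.* Let $U_1,\dots,U_r$ be the components of $\mathcal G[C\setminus J]$. For each $i$, take the members of $\mathcal F$ that meet $J$, intersect them with $J\cup U_i$, and identify all elements of $U_i$ to a single element $u_i$. This gives a family $\mathcal H_i$ on $J\cup\{u_i\}$. Since $\mathcal G$ is connected, some member of $\mathcal H_i$ contains $u_i$. Let $\nu_i$ be the number of allocations of $\mathcal H_i$ that take the value $u_i$.

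**Step 1.** We claim that

$$
N(\mathcal G)\ge\Big(j!+\sum_i\nu_i\Big)\prod_i|U_i|. \tag{3}
$$

By Proposition 1, $\mathcal G[C\setminus J]$ has at least $\prod_i|U_i|$ allocations. Fix one, together with orderings of the blocks $U_i$ that induce it. We extend it in two ways.

- Put $J$ first, in any order, followed by the blocks. Since $J$ is shattered, this gives $j!$ distinct allocations. Each sends every member meeting $J$ into $J$.
- Take an ordering of $J\cup\{u_i\}$ whose allocation is counted by $\nu_i$, replace $u_i$ by the block $U_i$, and put the other blocks last. The members meeting $J$ are sent into $J\cup U_i$, and at least one is sent into $U_i$. The result therefore determines $i$ and the allocation of $\mathcal H_i$.

All these extensions are distinct, which proves (3).

**Step 2: $\nu_i\ge j!/2$.** Write $\mathcal H=\mathcal H_i$ and $u=u_i$. For an ordering $\pi=(\pi_1,\dots,\pi_j)$ of $J$ and $H\in\mathcal H$, let $h_\pi(H)$ be the first element of $H\cap J$. Let $t$ be the largest index for which

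$$\mathcal R=\{H\in\mathcal H: u\in H,\ h_\pi(H)=\pi_t\}$$

is non-empty, and put $S=\{\pi_1,\dots,\pi_{t-1}\}$. By the maximality of $t$,

$$
\mathcal R=\{H\in\mathcal H: u\in H,\ H\cap S=\emptyset\}. \tag{4}
$$

Insert $u$ immediately before $\pi_t$, and call the resulting allocation $g_\pi$. It equals $u$ on $\mathcal R$ and $h_\pi$ elsewhere.

Suppose that $g_\pi=g_{\pi'}$ with $\pi\ne\pi'$. Then $h_\pi$ and $h_{\pi'}$ agree outside $\mathcal R$. On $\mathcal R$ they are constant, with values $p=\pi_t$ and $q$, say. If $\pi$ and $\pi'$ order a pair differently, then $h_\pi$ and $h_{\pi'}$ differ on a member whose intersection with $J$ is that pair. The pair must therefore be $\{p,q\}$.

It follows that $q=\pi_{t+1}$ and that $\pi'$ is obtained from $\pi$ by exchanging $p$ and $q$. Thus $\pi\mapsto g_\pi$ is at most two-to-one, and $\nu_i\ge j!/2$. Moreover, in such a collision $\mathcal R$ is exactly the set on which $h_\pi$ and $h_{\pi'}$ differ, so

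$$
\mathcal R=\{H\in\mathcal H: p,q\in H,\ H\cap S=\emptyset\}. \tag{5}
$$

**Step 3: $\nu_i\ge j!$ if $U_i=\{u\}$ is a singleton.** We find one additional allocation for each colliding pair $\{\pi,\pi'\}$. Put $y=\prod_{v\in S}(1-z_v)$. Equations (4) and (5) give the following identity of functions on $\mathcal F$:

$$
y\,z_v\,z_pz_q=y\,z_v\,z_u\qquad\text{for every }v\in J\setminus S. \tag{6}
$$

Let $W=J\setminus(S\cup\{p,q\})$. If $W\neq\emptyset$, then (6) yields $yz_Wz_pz_q=yz_Wz_u$. The left side is $\pm z_J$ modulo $D_j$, while the right side lies in $D_j$. This contradicts freeness. Hence $W=\emptyset$ and $t=j-1$.

Taking $v=p$ and $v=q$ in (6) now shows that $S\cup\{p,u\}$ and $S\cup\{q,u\}$ are free, and so they are shattered. As $j\ge3$, we can insert $u$ one place earlier and form

$$\tau=(\pi_1,\dots,\pi_{j-3},\,u,\,\pi_{j-2},\,p,\,q).$$

Let $v,v'$ be consecutive entries of $\tau$ with $v'\ne q$. Since $S\cup\{p,u\}$ is shattered, $\mathcal H$ contains $\{v,v'\}$ or $\{v,v',q\}$, and $h_\tau$ sends this member to $v$. Likewise, $\mathcal H$ contains $\{\pi_{j-2},q\}$ or $\{\pi_{j-2},p,q\}$, which is sent to $\pi_{j-2}$.

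Thus $h_\tau$ takes the value $u$, and an ordering inducing it can only be $\tau$, or $\tau$ with $p$ and $q$ exchanged. These two orderings restrict to $\pi$ and $\pi'$ on $J$, and they differ from the orderings defining $g_\pi$ and $g_{\pi'}$. So $h_\tau$ is not of the form $g_{\pi''}$ for any $\pi''$, and it determines $\{\pi,\pi'\}$. This proves $\nu_i\ge j!$.

**Step 4.** Suppose that $r_1$ blocks are singletons and $r_2$ are not. By the previous steps,

$$N(\mathcal G)/j!\ \ge\ (1+r_1+r_2/2)\prod_i|U_i|.$$

With the singleton blocks alone, the right side is $1+r_1$. Including a block of size $b\ge2$ changes a value $xP$, with $x,P\ge1$, into $(x+\frac12)Pb$. The increase is $xP(b-1)+Pb/2\ge b$. Hence the right side is at least $1+\sum_i|U_i|=|C|-j+1$. $\square$

## 3. The minimal number of extreme points of a belief function

In this section the members of $\mathcal F$ have at least two elements. We first study the numbers in Equation (1), then exhibit a family attaining them, and finally prove that no family has fewer allocations.

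### 3.1. The numbers $L(n,k)$

Call $(n,k)$ *feasible* if $n\ge2$ and $1\le k\le2^n-n-1$. Put

$$w_n(i)=i!\,(n-i-1),\qquad 0\le i\le n-2.$$

List these weights in order of increasing $i$, repeating $w_n(i)$ exactly $\binom ni$ times. Since $\binom ni w_n(i)=\frac{n!}{(n-i-1)!}-\frac{n!}{(n-i)!}$, the number $L(n,k)$ is one plus the sum of the first $k$ terms of the list. Table 1 gives some values.

| $k$ | 1 | 2 | 4 | 6 | 7 | 11 | 12 | 16 | 26 |
|---|---|---|---|---|---|---|---|---|---|
| $L(3,k)$ | 3 | 4 | 6 | | | | | | |
| $L(4,k)$ | 4 | 6 | 10 | 14 | 16 | 24 | | | |
| $L(5,k)$ | 5 | 8 | 14 | 20 | 24 | 40 | 44 | 60 | 120 |
| $L(6,k)$ | 6 | 10 | 18 | 26 | 30 | 54 | 60 | 84 | 168 |

*Table 1. Some values of $L(n,k)$.*

Since $w_n(1)\le\dots\le w_n(n-2)$, we also have

$$
L(n,k)=n+\min\Big\{\sum_{i=1}^{n-2}c_i\,w_n(i)\ :\ c_i\in\mathbb Z,\ 0\le c_i\le\binom ni,\ \sum_{i=1}^{n-2}c_i=k-1\Big\}. \tag{7}
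$$

**Proposition 4.** *If $(n_1,k_1)$ and $(n_2,k_2)$ are feasible, then so is $(n_1+n_2-1,k_1+k_2)$, and*
$$L(n_1+n_2-1,\,k_1+k_2)\le L(n_1,k_1)\,L(n_2,k_2).$$

*Proof.* Put $n=n_1+n_2-1$. For $t=1,2$, write $L(n_t,k_t)=n_t+a_t$, and let $c^{(t)}$ be optimal in (7), padded with zeros. Form $c=c^{(1)}+c^{(2)}$ and increase $c_1$ by one, so that $\sum_i c_i=k_1+k_2-1$.

We have $w_n(i)\le n_2w_{n_1}(i)$ for $i\le n_1-2$, and symmetrically. Also $2n-2\le n_1n_2$. Hence

$$
n+\sum_ic_iw_n(i)\le n_1n_2+n_2a_1+n_1a_2=L(n_1,k_1)L(n_2,k_2)-a_1a_2 .
$$

For $i\ge2$ we have $c_i\le\binom{n_1}i+\binom{n_2}i\le\binom ni$. If $c_1\le n$, then $c$ satisfies the constraints of (7), and we are done.

Otherwise $c_1\in\{n+1,n+2\}$, and $c_1^{(t)}\ge n_t-1$ for both $t$. This forces $n_t\ge3$ and $a_t\ge2(n_t-2)$, so $a_1a_2\ge4(n-4)$. Move two units from $c_1$ to $c_2$. There is room for them, because $\binom n2-\binom{n_1}2-\binom{n_2}2=(n_1-1)(n_2-1)\ge4$. The constraints now hold, and the sum has increased by $2(n-4)\le a_1a_2$. $\square$

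### 3.2. The family of largest sets

**Proposition 5.** *Let $(n,k)$ be feasible, and let $\mathcal F$ consist of $k$ largest subsets of an $n$-element set $\mathcal X$, with ties broken arbitrarily. Then $\dim\mathcal F=n-1$ and $N(\mathcal F)=L(n,k)$.*

*Proof.* The family contains $\mathcal X$, so it is connected. It is also closed under taking supersets.

Build a rooted tree labelled by subsets of $\mathcal X$, with root $\mathcal X$. A node labelled $E\in\mathcal F$ has one child $E\setminus\{v\}$ for each $v\in E$, and all other nodes are leaves. An ordering of $\mathcal X$ determines a leaf by deleting its elements in turn. The label of a leaf contains no member of $\mathcal F$, so the path to it determines the allocation. Two paths that separate at a node $E$ allocate $E$ differently. Thus $N(\mathcal F)$ is the number of leaves.

Each $E\in\mathcal F$ labels $(n-|E|)!$ nodes, each with $|E|$ children. The number of leaves is therefore

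$$1+\sum_{E\in\mathcal F}(n-|E|)!\,(|E|-1)=1+\sum_{E\in\mathcal F}w_n(n-|E|)=L(n,k).\qquad\square$$

These credal sets are nestohedra [14]. For $k=\binom n{\le j}$ they are combinatorially equivalent to the hyper-permutahedra studied in [1].

### 3.3. Minimal number of extreme points

Call a connected family $\mathcal F$ *reducible* if there is a partition $\mathcal A$ of $\mathcal X$ with $1<|\mathcal A|<|\mathcal X|$ such that:

- $\mathcal F[A]$ is connected for every $A\in\mathcal A$;
- distinct members that are not contained in a block meet distinct collections of blocks.

Reducible families will be handled by Proposition 4. For the others, we need a member to which both Equation (2) and Proposition 3 apply. We find it by maximizing a component, a device familiar from the study of non-separating cycles in graphs [17].

**Proposition 6.** *Let $\mathcal F$ be connected and not reducible, with $|\mathcal F|\ge2$.*

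1. *$\mathcal F-E$ is connected on $\mathcal X$ for every $E\in\mathcal F$.*
2. *For every non-empty shattered set $J$, there is an inclusion-minimal member $E$, disjoint from $J$, such that $\mathcal F|_{E^c}$ is connected.*

*Proof.* (1) Otherwise the components of $\mathcal F-E$ would form a partition showing that $\mathcal F$ is reducible.

(2) Some member contains $J$, and some member is disjoint from it. For a member $E$ disjoint from $J$, let $B(E)$ be the component of $\mathcal F|_{E^c}$ that contains $J$. Choose $E$ to maximize $|B(E)|$ and, subject to this, to minimize $|E|$. Since $E'\subseteq E$ implies $B(E')\supseteq B(E)$, the member $E$ is inclusion-minimal.

Put $B=B(E)$. Let $A$ be the union of the members that meet $B$, and put $T=A\setminus B$. Then $B\subseteq A$, $T\subseteq E$, $|A|\ge2$, and $\mathcal F[A]$ is connected.

Every member $E'$ disjoint from $B$ contains $T$. Indeed, if $v\in T\setminus E'$, then $B(E')\supseteq B\cup\{v\}$, against the choice of $E$. Consequently every member not contained in $A$ meets $A$ in exactly $T$, and such members have distinct intersections with $A^c$.

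If $A\ne\mathcal X$, the partition into $A$ and singletons would therefore make $\mathcal F$ reducible. So $A=\mathcal X$, and hence $E^c=B$. $\square$

We can now establish the main result.

**Theorem 7.** *Let Bel be a belief function on a finite space, with exactly $k\ge1$ non-singleton focal sets and a credal set of dimension $n-1$. Then $(n,k)$ is feasible and Bel has at least $L(n,k)$ extreme points. For every feasible $(n,k)$, this bound is attained.*

*Proof.* Proposition 5 gives the last assertion. Let $\mathcal F$ be the family of non-singleton focal sets, and discard the elements lying in none of them. We use induction on $k$. For $k=1$ we have $N(\mathcal F)=n=L(n,1)$, so let $k\ge2$.

If $\mathcal F$ is disconnected, its dimension and its size are the sums of those of its components. If it is connected and reducible through $\mathcal A$, they are the sums of those of $\mathcal F/\mathcal A$ and of the non-empty families $\mathcal F[A]$. In both cases each part has fewer than $k$ members. The result then follows from Proposition 1(2), the induction hypothesis and Proposition 4.

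Assume now that $\mathcal F$ is connected and not reducible. Then $|\mathcal X|=n$, so $(n,k)$ is feasible. Let $j$ be as in Equation (1), and note that $1\le j\le n-2$. By Proposition 6(1) and induction, $N(\mathcal F-F)\ge L(n,k-1)$ for every member $F$. It therefore suffices to find a member $F$ with

$$
N(\mathcal F)-N(\mathcal F-F)\ge j!\,(n-j-1). \tag{8}
$$

Take a free set $J$ of size $j$ by Proposition 2, and a member $E$ as in Proposition 6(2). Put $C=E^c$, $e=|E|$ and $c=|C|$, so that $e+c=n$ and $c\ge j$.

**Case 1: $j\ne2$.** We have $N(\mathcal F|_C)\ge j!\,(c-j+1)$, by Proposition 1(1) if $j=1$ and by Proposition 3 if $j\ge3$. Moreover,

$$(e-1)(c-j+1)\ge(e-1)+(c-j)=n-j-1.$$

So Equation (2) gives (8) with $F=E$.

**Case 2: $j=2$, and $e\ge3$ or $c=2$.** By Equation (2) and Proposition 1(1), removing $E$ loses at least $(e-1)c$ allocations. This suffices, since $(e-1)c-2(n-3)=(e-3)(c-2)\ge0$.

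**Case 3: $j=2$, $e=2$ and $c\ge3$.** Write $E=\{a,b\}$ and $J=\{p,q\}$. The right side of (8) is $2(c-1)$.

Call a two-element member $F$ *good* if $\mathcal F|_{F^c}$ is connected and has at least two non-singleton members. This trace has fewer than $k$ members, so by induction it has at least $L(c,2)=2(c-1)$ allocations. By Equation (2), a good member satisfies (8). Assume therefore that none is good.

Since $E$ is not good, the only non-singleton member of $\mathcal F|_C$ is $C$ itself. So every member other than $E$ is either *large*, meaning that it contains $C$, or *small*, meaning that it meets $C$ in one element, its *tip*. There is a large member. As $J$ is shattered, both $p$ and $q$ are tips.

Suppose that, for some $v\in J$, the only small member with tip $v$ is $F=\{a,b,v\}$. Then $\mathcal F[F]=\{E,F\}$ has four allocations and $\{E\}$ has two. Also $\mathcal F|_{F^c}$ contains $C\setminus\{v\}$, so it has at least $c-1$ allocations. Proposition 1(3), applied to the member $F$ with $A=F$, gives (8).

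It remains to exclude that both $p$ and $q$ are tips of two-element members. We use the following observation.

> If $\{a,v\}\in\mathcal F$ with $v\in C$, then no small member with tip $v'\ne v$ contains $b$.

Otherwise the trace on $\{a,v\}^c$ would contain $\{b,v'\}$ and a different set that includes $C\setminus\{v\}$. This would make $\{a,v\}$ good.

By symmetry, assume that $\{a,p\}\in\mathcal F$. The observation forces $\{a,q\}\in\mathcal F$. Applying it to both $p$ and $q$ shows that no small member contains $b$, so there are at most $c$ small members.

Since $k\ge n+2=c+4$, at least three of the four possible large members are present. One of them contains $b$ and another does not. Hence the trace on $\{a,p\}^c$ contains both $C\setminus\{p\}$ and $(C\setminus\{p\})\cup\{b\}$. So $\{a,p\}$ is good, a contradiction. $\square$

Let $\lambda(k)$ be the minimal number of extreme points of a belief function with $k$ non-singleton focal sets, over all finite spaces.

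**Corollary 8.** *We have $\lambda(k)=\min\{L(n,k):(n,k)\text{ feasible}\}\ge k+1$ for every $k\ge1$. As $k\to\infty$,*
$$\lambda(k)=k\exp\Big((\sqrt2+o(1))\sqrt{\ln k\,\ln\ln k}\Big).$$

*Proof.* The first statement follows from Theorem 7, since every weight $w_n(i)$ is at least one. Put $\ell=\ln k$.

For the upper bound, take $j=\lceil\sqrt{2\ell/\ln\ell}\,\rceil$ and $n=\lceil jk^{1/j}\rceil$. For large $k$ we have $n\ge j+2$ and $\binom nj\ge(n/j)^j\ge k$. Hence $L(n,k)\le1+k\,j!\,n$, and

$$\ln(j!\,n)\le(j+1)\ln j+\ell/j+O(1)=(1+o(1))\sqrt{2\ell\ln\ell}.$$

For the lower bound, let $(n,k)$ be feasible with $k\ge3$. Let $w_n(i)$ be the $\lceil k/2\rceil$th term of the list of weights. Then $i\ge1$, $L(n,k)\ge\frac k2w_n(i)$ and $k/2\le\binom n{\le i}\le(2n)^i$. Since $n-i-1\ge n/(i+2)$, we obtain

$$\frac{L(n,k)}k\ge\frac{i!}{8(i+2)}\,e^{\ell/i}.$$

If $i\le\sqrt\ell/\ln\ell$, the logarithm of the right side is at least $\sqrt\ell\,\ln\ell-O(1)$, which is more than we need. Otherwise it is at least $(\frac12-o(1))\,i\ln\ell+\ell/i$. By the inequality of arithmetic and geometric means, this is at least $(1-o(1))\sqrt{2\ell\ln\ell}$. $\square$

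*Example 9.* The eleven non-singleton subsets of a four-element space give $24$ extreme points. Twelve non-singleton focal sets force at least $44$, on any finite space. Indeed, feasibility requires $n\ge5$, while $L(5,12)=44$ and $L(n,12)\ge12(n-2)+2\ge50$ for $n\ge6$. ♦

*Remark 10.* The non-negativity of the masses is essential. On an $n$-element space, the lower probability $A\mapsto\max(|A|-1,0)/(n-1)$ is 2-monotone and has only $n$ extreme points. Its Möbius transform is $(-1)^{|A|}/(n-1)$ on all $2^n-n-1$ sets with $|A|\ge2$. ♦

## 4. The minimal number of extreme points of a p-box

Let $\mathcal X=\{1,\dots,n\}$, and order its intervals by $[l,r]\preceq[l',r']$ when $l\le l'$ and $r\le r'$. A p-box is a pair of lower and upper bounds on a cumulative distribution function. The credal sets of p-boxes are exactly those of the belief functions whose focal sets are intervals totally ordered by $\preceq$ (see [8] and [12, Section 3]). Accordingly, a *chain* will mean a totally ordered family of intervals, each with at least two elements.

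### 4.1. Properties of chains

The second inequality below is a form of the exchange in [12, Proposition 12]. We prove it here because we need it for arbitrary gaps between endpoints.

**Proposition 11.** *Let $E^-\prec E^+$ be consecutive members of a chain $\mathcal F$. Assume that they intersect and that neither contains the other. Put $U=E^-\cup E^+$ and $I=E^-\cap E^+$. Then $N(\mathcal F\cup\{U\})\le2N(\mathcal F)$. If $|I|\ge2$, then also $N(\mathcal F\cup\{U\})\le N(\mathcal F\cup\{I\})$.*

*Proof.* Let $M$ be the number of allocations $h$ of $\mathcal F$ with $h(E^-)\notin I$ and $h(E^+)\notin I$. The first element of $U$ is $h(E^-)$ or $h(E^+)$, and it is determined by $h$ unless $h$ is counted by $M$. So $N(\mathcal F\cup\{U\})\le N(\mathcal F)+M\le 2N(\mathcal F)$.

Let $h=h_\sigma$ be counted by $M$. A member $F\preceq E^-$ that meets $I$ contains $h(E^-)$, which precedes all of $I$ in $\sigma$. The same holds for members $F\succeq E^+$, with $h(E^+)$. Thus $h$ takes no value in $I$, and we can move $I$ to the end of $\sigma$, in any order, without changing $h$. So $h$ has $|I|$ extensions to $\mathcal F\cup\{I\}$. When $|I|\ge2$, this gives $N(\mathcal F\cup\{I\})\ge N(\mathcal F)+M$. $\square$

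**Proposition 12.** *Let $\mathcal F$ be a connected chain of $k\ge1$ intervals on $\{1,\dots,n\}$, and put $\rho=\lfloor k/2\rfloor$. Then $n\ge\rho+2$ and*
$$N(\mathcal F)\ge\max\{(n-\rho)\,2^{\rho},\ n\,2^{k-n}\}.$$

*Proof.* Let $Q^+$ and $Q^-$ be the sets of right and left endpoints, of sizes $a+1$ and $b+1$. Then $a,b\le n-2$. If both endpoints change in exactly $\delta$ steps of the chain, then $a+b=k-1+\delta$. By symmetry we may assume $a\ge\rho$, so $n\ge\rho+2$.

Add the intervals in their order. When the right endpoint increases by $g$, Proposition 1(2) shows that $N$ is multiplied by at least $g+1$: take the elements already covered as one block, and the new elements as singletons. Hence $N(\mathcal F)$ is at least a product of $a+1$ integers, each at least $2$, with sum $n+a$. Using $xy\ge2(x+y-2)$ for $x,y\ge2$, we get

$$N(\mathcal F)\ge(n-a)2^a\ge(n-\rho)2^\rho .$$

For the second bound, insert the union of the two intervals at each of the $\delta$ steps where both endpoints change. By Proposition 11, this multiplies $N$ by at most $2^\delta$. Every step now changes one endpoint.

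If a change of left endpoint is immediately followed by a change of right endpoint, the middle interval is the intersection of its neighbours. Replace it by their union. By Proposition 11, this does not increase $N$. The total length of the intervals increases, so the process stops, and it does so at

$$\mathcal F^*=\{[1,r]:r\in Q^+\}\cup\{[l,n]:l\in Q^-\}.$$

Consider the orderings that start with $v$. They allocate $[1,n]$ to $v$, so different choices of $v$ give different allocations. The members avoiding $v$ form two nested families, on opposite sides of $v$. Their total number is at least

$$(n-1)-(n-|Q^+|)-(n-|Q^-|)=k+\delta-n.$$

By the doubling argument above, $t$ nested sets of size at least two have at least $2^t$ allocations. Hence $2^\delta N(\mathcal F)\ge N(\mathcal F^*)\ge n\,2^{k+\delta-n}$. $\square$

### 4.2. Minimal number of extreme points

**Theorem 13.** *Let $\lambda_{\mathrm{pb}}(k)$ be the minimal number of extreme points of a p-box with $k$ non-singleton focal sets, over all finite ordered spaces. As $k\to\infty$,*
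$$(1-o(1))\,2^{\lfloor k/2\rfloor}\log_2k\ \le\ \lambda_{\mathrm{pb}}(k)\ \le\ (2+o(1))\,2^{\lfloor k/2\rfloor}\log_2k .$$

*Proof.* Put $\rho=\lfloor k/2\rfloor$, and let $\mathcal F$ be a chain of $k$ intervals. If two consecutive members are disjoint, translate the later part of the chain until they share one element. This does not increase $N$: before the translation $N$ is the product of the values for the two parts, and afterwards it is at most that product. So we may assume that $\mathcal F$ is connected, on $n=\rho+y$ elements. Since $n\ge k/2$, Proposition 12 gives

$$N(\mathcal F)\ge2^\rho\max\{y,\ k\,2^{-y-1}\}.$$

If $y\le\log_2k-\log_2\log_2k-1$, the second entry of the maximum is at least $\log_2k$. Otherwise the first entry is at least $(1-o(1))\log_2 k$. This proves the lower bound.

For the upper bound, let $s=\lceil\log_2k+2\log_2\log_2k\rceil$ and $n=\rho+s$. Consider the chain

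$$[1,s]\prec[1,s+1]\prec\dots\prec[1,n]\prec[2,n]\prec\dots\prec[n-s+1,n],$$

which has $2\rho+1\in\{k,k+1\}$ members. For $0\le t<n$, let $\alpha(t)$ be the number of allocations of the members contained in $\{1,\dots,t\}$. Then $\alpha(t)=1$ for $t<s$, and $\alpha(t)=s2^{t-s}$ otherwise, so $\alpha(t)\le1+s2^{t-s}$. Classifying the allocations by the element that receives $[1,n]$, we find that their number is

$$\sum_{v=1}^n\alpha(v-1)\,\alpha(n-v)\le n+2s\,2^\rho+ns^2\,2^{\rho-s-1}=(2+o(1))\,2^\rho\log_2k .$$

If $k$ is even, we remove one member, which does not increase this number. $\square$

## 5. Conclusions

We have determined the exact minimal number of extreme points of a belief function in terms of its number of non-singleton focal sets and the dimension of its credal set. The minimum is attained by choosing the largest available sets. In particular, the extreme points always outnumber the $k$ non-singleton focal sets, and the smallest possible ratio is $\exp\big((\sqrt2+o(1))\sqrt{\ln k\,\ln\ln k}\big)$.

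For p-boxes, exponential growth in $k$ is unavoidable. The Pell p-boxes of [12] have $k=2n-3$ non-singleton focal sets and a number of extreme points of order $(1+\sqrt2)^{k/2}$, while the minimum has order $2^{k/2}\log k$.

We have not determined the exact minimum for p-boxes, nor all the cases of equality in Theorem 7. It would also be interesting to know whether the family of largest sets minimizes the number of faces of every dimension.

## References

[1] G. Agnarsson. On a special class of hyper-permutahedra. *Electronic Journal of Combinatorics*, 24(3), 2017.

[2] G. Agnarsson and W. D. Morris. On Minkowski sums of simplices. *Annals of Combinatorics*, 13:271–287, 2009.

[3] D. Barnette. The minimum number of vertices of a simple polytope. *Israel Journal of Mathematics*, 10:121–125, 1971.

[4] C. Benedetti, N. Bergeron, and J. Machacek. Hypergraphic polytopes: combinatorial properties and antipode. arXiv:1712.08848, 2017.

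[5] V. M. Buchstaber and V. D. Volodin. Upper and lower bound theorems for graph-associahedra. arXiv:1005.1631, 2010.

[6] A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17(3):263–283, 1989.

[7] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38:325–339, 1967.

[8] S. Destercke, D. Dubois, and E. Chojnacki. Unifying practical uncertainty representations: I. Generalized p-boxes. *International Journal of Approximate Reasoning*, 49(3):649–663, 2008.

[9] P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23, 1983.

[10] N. Linial. Legal coloring of graphs. *Combinatorica*, 6:49–54, 1986.

[11] E. Miranda, I. Couso, and P. Gil. Extreme points of credal sets generated by 2-alternating capacities. *International Journal of Approximate Reasoning*, 33(1):95–115, 2003.

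[12] I. Montes and S. Destercke. On extreme points of p-boxes and belief functions. *Annals of Mathematics and Artificial Intelligence*, 81(3–4):405–428, 2017. Statement numbers refer to the version hal-01618340.

[13] I. Montes and E. Miranda. Extreme points of the core of possibility measures and maxitive p-boxes. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 26, 2018.

[14] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6):1026–1106, 2009.

[15] G. Schollmeyer. On the number and characterization of the extreme points of the core of necessity measures on finite spaces. In *Proceedings of ISIPTA '15*, 2015.

[16] D. Škulj. A complete characterization of normal cones and extreme points for p-boxes. arXiv:2203.11634, 2022.

[17] C. Thomassen and B. Toft. Non-separating induced cycles in graphs. *Journal of Combinatorial Theory, Series B*, 31:199–224, 1981.

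[18] A. Wallner. Maximal number of vertices of polytopes defined by F-probabilities. In *Proceedings of ISIPTA '05*, 2005.
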